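\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[numbers]{natbib}
\newcommand{\E}{\mathbb E}
\newcommand{\p}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\sfp}{\mathsf p}
\newcommand{\sfH}{\mathsf H}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\rn}{\mathfrak r_n}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}\quad}
\newtheorem{Th}{Theorem}[section]
\newtheorem{Lem}[Th]{Lemma}
\newtheorem{Def}[Th]{Definition}
\newtheorem{Prop}[Th]{Proposition}
\newtheorem{Rem}[Th]{Remark}
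\newtheorem{As}[Th]{Assumption}

\title{One-Step Flow-Based Generation at a Nearly Parametric Rate\\ without an Exponential Price for Small Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study self-distillation of flow maps when the data come from a $\beta$-H\"older surface of dimension $d$ in $\R^D$, blurred by Gaussian noise of level $\sigma$. Yakovlev (2026) proved the 2-Wasserstein rate $n^{-\beta/(5\beta+2d)}$, with a constant exponential in $\sigma^{-4}$. Under the same assumptions, we minimize the same objective over residual softmax networks and obtain the rate $n^{-1/2+\eta}$ for every $\eta>0$, with a constant polynomial in both $D$ and $1/\sigma$. The exponent $1/2$ is optimal, and no early stopping is needed. We also study recovery of the flow map itself at small noise. With quasi-polynomial constants, its error is $n^{-1/2+\eta}$ in $L^1$ and $n^{-1/4+\eta}$ in $L^2$. Any $L^2$ exponent above $1/4$ forces a constant exponential in $\sigma^{-2}$, for every estimator. So the exponential factor is unavoidable for fast mean-square recovery of the map, but it is not needed for generation.
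\end{abstract}

\section{Introduction}

A flow-based model \citep{lipman,albergo} produces a sample by integrating a learned velocity field. Consistency models \citep{song} and self-distillation \citep{boffi} learn the solution map of this differential equation, so that one forward pass is enough.

\citet{yak} analysed self-distillation for data of the form $g^*(U)+\sigma Z$. Here $g^*:[0,1]^d\to\R^D$ is $\beta$-H\"older, $U$ is uniform, and $Z$ is Gaussian. Up to logarithms and a factor that depends on the stopping time, Theorem 3.7 of that paper bounds the excess risk by
\begin{equation}\label{eq:old}
D^{O(1)}\exp\{O(\sigma^{-4})\}\,n^{-2\beta/(5\beta+2d)} .
\end{equation}
Theorem 3.8 there transfers this bound to the squared 2-Wasserstein distance. The exponent in \eqref{eq:old} does not involve $D$. However, it is always below $2/5$, and the bound is uninformative unless $\sigma\gtrsim(\log n)^{-1/4}$. That paper names the following as a fundamental challenge.

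\begin{quote}\centering\itshape
Can a one-step model have the optimal rate in $n$, polynomial dependence on $D$, and mild dependence on $\sigma$, all at once?
\end{quote}

\step{Contributions.} We show that it can, up to an arbitrarily small loss in the exponent of $n$. We keep the assumptions and the objective of \citep{yak}, and replace the GELU blocks by softmax blocks with shared weights. A single estimator has the following properties for all $\eta\in(0,1)$.
\begin{enumerate}
\item Its excess risk and its squared Wasserstein error are at most $C_\eta D^{C/\eta}\sigma^{-C}n^{-1+\eta}$ (Theorems \ref{th:est} and \ref{th:dist}). This holds for every admissible interpolant, without early stopping. The depth of the network is polylogarithmic in $n$.
\item It recovers the flow map at the rate $n^{-1/2+\eta}$ on any fixed fraction of the Gaussian inputs, with polynomial constants. With quasi-polynomial constants, the rate is $n^{-1/2+\eta}$ in $L^1$ and $n^{-1/4+\eta}$ in $L^2$ (Theorem \ref{th:map}).
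\item The exponents for the risk, the Wasserstein distance, and the $L^1$ error are optimal. The $L^2$ exponent $1/4$ cannot be exceeded without a factor $\exp(c\sigma^{-2})$ (Theorem \ref{th:low}).
\end{enumerate}
The third item shows why a different proof is needed. The Wasserstein bound in \citep{yak} passes through the $L^2$ error of the map, so it cannot give the first item.

\step{Notation.} We write $\|\cdot\|$ for the Euclidean and operator norms, $\phi_s$ for the density of $\cN(0,s^2I_D)$, and $Z$ for a standard Gaussian vector independent of everything else. The Hellinger distance is $\sfH(p,q)=\|\sqrt p-\sqrt q\|_{L^2(\R^D)}$, and $W_2$ is the 2-Wasserstein distance. The constants $C$, $c$, and those hidden in $\lesssim$ depend only on $d$, $\beta$, $H$, and the suprema of $|\dot\beta_t|$ and $|\alpha_t\dot\alpha_t|$ (see Section \ref{sec:asn}). Throughout, $n\ge4$ and $\delta\in(0,1)$.

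\subsection{Other Related Works}

\step{Statistical theory of flows and flow maps.} For the same data model, \citet{yp} estimated the score with squared error of order $n^{-2\beta/(2\beta+d)}$. \citet{hao} obtained the $W_2$ rate $n^{-\beta/(2\beta+d)}$ for multi-step flow matching, with a factor $\exp\{O(\sigma^{-2})\}$. \citet{wang} proved the rate $n^{-1/(D+3)}$ for MeanFlow trained with stop-gradient updates, under conditions that cover Gaussian convolutions. \citet{gao} proved the rate $n^{-m/(2m+D)}$ for flow matching under a regularity condition of order $m$. For fixed $D$ and $\sigma$, nearly parametric density estimation of Gaussian mixtures is classical \citep{ghosal,saha}, and we borrow moment matching from that literature. Our subject is the joint dependence on $n$, $D$, and $\sigma$.

\step{Stability and discretization of the probability flow.} The true flow map is the transport of \citet{km}. For Gaussian convolutions, its Lipschitz constant is bounded by $\exp\{O(\sigma^{-2})\}$ \citep{ms}. The $L^2$ stability theorems of \citep{cpz,cep} carry a factor of that size. Our integrator is the collocation method of \citet{lsv}, which \citet{gcs} applied to the probability flow of a Gaussian convolution.

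\section{Preliminaries and notations}

\step{Stochastic interpolants.} Let $X_0\sim\cN(0,I_D)$ and $X_1\sim\sfp^*$ be independent. Set $X_t=\alpha_tX_0+\beta_tX_1$ and $\sfp_t^*=\Law(X_t)$. The velocity field $b^*(y,t)=\E[\dot X_t\mid X_t=y]$ has a flow $\Psi^*_{0,t}$ that sends $\cN(0,I_D)$ to $\sfp_t^*$. We observe independent $Y_1,\dots,Y_n\sim\sfp^*$.

\step{Self-distillation.} A candidate is a pair $v=(b,\Psi)$, where $t\mapsto\Psi_{0,t}(x)$ is absolutely continuous and $\Psi_{0,0}(x)=x$. In the notation of \citep{yak}, $b(y,t)=v_{t,t}(y)$ and $\Psi_{0,t}(x)=x+tv_{0,t}(x)$. For $t_0\in[0,1/2]$, put $T=1-t_0$ and $\ell_{SD}(v,y)=\ell_{FM}(b,y)+R(v)$, where
\begin{align*}
\ell_{FM}(b,y)&=\int_0^T\E\big[\|b(X_t,t)\|^2-2\langle b(X_t,t),\dot X_t\rangle\,\big|\,X_1=y\big]\dd t,\\
R(v)&=\int_0^T\E\|\partial_t\Psi_{0,t}(X_0)-b(\Psi_{0,t}(X_0),t)\|^2\dd t .
\end{align*}
We have dropped the term $\|\dot X_t\|^2$, which does not involve $v$. This changes neither the minimizers nor the excess risk. It also keeps the loss finite at $t_0=0$ when $\dot\alpha$ is not square integrable. For $v^*=(b^*,\Psi^*)$, conditioning on $X_t$ gives
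\begin{equation}\label{eq:excess}
\E[\ell_{SD}(v,X_1)-\ell_{SD}(v^*,X_1)]=\cE(b)+R(v),\qquad
\cE(b)=\int_0^T\E\|(b-b^*)(X_t,t)\|^2\dd t .
\end{equation}

\step{Smoothness classes.} Let $m$ be the largest integer strictly below $\beta$. A map belongs to $\mathcal H^\beta([0,1]^d,\R^D,H)$ if each coordinate has partial derivatives of order at most $m$ bounded by $H$, and those of order $m$ are $(\beta-m)$-H\"older for $\|\cdot\|_\infty$ with constant $H$.

\section{Results}

\subsection{Assumptions}\label{sec:asn}

The next two conditions are Assumptions 3.1 and 3.2 of \citep{yak}. Both are in force throughout.

\begin{As}\label{as:data}
$X_1=g^*(U)+\sigma_*Z$, where $U$ is uniform on $[0,1]^d$, $g^*\in\mathcal H^\beta([0,1]^d,\R^D,H)$, $\sup_u\|g^*(u)\|\le1$, and $0<\smin\le\sigma_*<1$. Both $g^*$ and $\sigma_*$ are unknown.
\end{As}

\begin{As}\label{as:coef}
$\alpha_0=\beta_1=1$ and $\alpha_1=\beta_0=0$. For all $t$, $0\le\beta_t\le1$ and $\sigma_*^2/2\le\alpha_t^2+\beta_t^2\sigma_*^2\le1$. The function $\alpha_t$ is decreasing and lies in $C^2([0,1))\cap C([0,1])$, while $\alpha_t^2$ and $\beta_t$ lie in $C^3([0,1])$.
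\end{As}

We abbreviate
\[
\Lambda=1/\smin,\qquad\kappa=\beta\wedge1,\qquad d_*=d/\kappa,\qquad\cL=\log(nD\Lambda),\qquad\mu^*=\Law(g^*(U)).
\]
Assumption \ref{as:data} gives $\|g^*(u)-g^*(u')\|\le dH\sqrt D\|u-u'\|_\infty^\kappa$. For $r\in(0,1]$, let $M(r)=\lceil(dH\sqrt D/r)^{1/\kappa}\rceil$. Cutting $[0,1]^d$ into cubes of side $1/M(r)$ yields
\begin{equation}\label{eq:cells}
\mu^*=\frac1{N(r)}\sum_{j=1}^{N(r)}\mu^*_j,\qquad N(r)=M(r)^d\lesssim(\sqrt D/r)^{d_*},
\end{equation}
where each $\mu_j^*$ is a probability measure whose support has diameter at most $r$.

\subsection{Flow map approximation}

For a probability measure $\mu$ on the closed unit ball and $\lambda\ge0$, define
\begin{equation}\label{eq:m}
m_\mu(z,\lambda)=\frac{\int\xi\,e^{\lambda\langle z,\xi\rangle-\lambda^2\|\xi\|^2/2}\mu(\mathrm d\xi)}{\int e^{\lambda\langle z,\xi\rangle-\lambda^2\|\xi\|^2/2}\mu(\mathrm d\xi)} .
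\end{equation}
This is the posterior mean of $\xi\sim\mu$ given $\lambda\xi+Z=z$. Let $F^\mu_{\lambda,\lambda'}$ be the flow of $\mathrm dz/\mathrm d\lambda=m_\mu(z,\lambda)$ from $\lambda$ to $\lambda'$. For $\theta=(\mu,\sigma)$ with $\sigma\in[\smin,1]$, set
\[
a_t=(\alpha_t^2+\beta_t^2\sigma^2)^{1/2},\qquad\lambda_t=\frac{\beta_t}{a_t},\qquad
b_\theta(y,t)=\frac{\dot a_t}{a_t}\,y+a_t\dot\lambda_t\,m_\mu\Big(\frac y{a_t},\lambda_t\Big).
\]
Let $\sfp^\theta_t$ be the density of $\beta_t\xi+a_tZ$, and let $\theta^*=(\mu^*,\sigma_*)$.

\begin{Prop}\label{prop:flow}
We have $b^*=b_{\theta^*}$. For every $\theta$, the following hold.
\begin{itemize}
\item[(i)] $\|m_\mu\|\le1$ and $0\preceq\nabla_zm_\mu(z,\lambda)\preceq\lambda I_D$.
\item[(ii)] $\Lambda^{-2}/2\le a_t^2\le2$, $0\le\lambda_t\le\Lambda$, and $|\dot a_t/a_t|+|a_t\dot\lambda_t|\lesssim\Lambda^2$. All the fields $b_\theta(\cdot,t)$ are Lipschitz with a common constant $L_0=C\Lambda^4$.
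\item[(iii)] $\partial_t\sfp_t^\theta+\operatorname{div}(\sfp_t^\theta b_\theta)=0$, and the flow of $b_\theta$ is $\Phi_t^\theta=a_tF^\mu_{0,\lambda_t}$. Moreover, $\Phi_t^\theta(X_0)\sim\sfp_t^\theta$, and $F^\mu_{0,\lambda}(X_0)$ has the law of $\lambda\xi+Z$.
\end{itemize}
\end{Prop}

The proof is in Appendix \ref{app:prop}. When $\mu$ has finitely many atoms, \eqref{eq:m} is one softmax attention head. We build the flow map from such heads. We integrate in the variable $\lambda$, in which the equation is analytic whatever the interpolant.

\begin{Def}[candidate class]\label{def:class}
Let $\Theta(K,\eps)$ be the set of pairs $\theta=(\sum_{i=1}^Kw_i\delta_{\xi_i},\sigma)$ with $\|\xi_i\|\le1$, $w_i\ge\eps/K$, $\sum_iw_i=1$, and $\sigma\in[\smin,1]$. For an integer $Q\ge2$, put
\[
J=\lceil200\Lambda(\sqrt D+3Q\Lambda)\rceil,\qquad h=\Lambda/J,\qquad I_j=[jh,(j+1)h].
\]
Let $\mathcal I_j$ denote polynomial interpolation at the $Q$ Chebyshev nodes of $I_j$. Start from $z_0=x$. For $j=0,\dots,J-1$, define functions on $I_j$ by
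\[
u^0\equiv z_j,\qquad u^{i+1}(\lambda)=z_j+\int_{jh}^\lambda\mathcal I_j[m_\mu(u^i(\cdot),\cdot)](l)\dd l,\quad0\le i<Q,
\]
and set $\tilde z=u^Q$ on $I_j$ and $z_{j+1}=u^Q((j+1)h)$. Let $v_\theta=(b_\theta,\Psi^\theta)$, where $\Psi^\theta_{0,t}(x)=a_t\tilde z(\lambda_t)$.

We denote by $\cV(K,\eps,Q)$ any class of candidates of the form $(b_\theta,\Psi)$, $\theta\in\Theta(K,\eps)$, that contains every $v_\theta$.
\end{Def}

The map $\Psi^\theta$ is a residual network with $JQ$ layers and $Q$ heads per layer. All heads share the same $K(D+1)+1$ parameters. As in \citep{yak}, this network unrolls an integrator. The class may also contain arbitrary other maps $\Psi$, with no bound on their complexity.

\begin{Th}[approximation of the flow map]\label{th:app}
Let $\eps\in(0,1/2]$, $k\in\N$, and $Q\ge2$.
\begin{itemize}
\item[(i)] There is an integer $K$, independent of $g^*$ and $\sigma_*$, with
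\[
K\lesssim\binom{D+2k}{D}\Big(D\Lambda^2\eps^{-1/k}\sqrt{\log(1/\eps)}\Big)^{d_*},
\]
such that $\cE(b_{\tilde\theta})\lesssim\Lambda^4\eps^2$ for some $\tilde\theta\in\Theta(K,\eps)$.
\item[(ii)] For every $\theta\in\Theta(K,\eps)$, we have $R(v_\theta)\lesssim\Lambda^44^{-Q}$.
\end{itemize}
\end{Th}

The proof is in Appendix \ref{app:app}. The order $k$ is not limited by $\beta$, because we expand the Gaussian kernel and not the surface.

\subsection{Flow map estimation}

Define
\[
\Gamma_n=\min_{k\in\N}\binom{D+2k}{D}n^{d_*/(2k)},\qquad
\rn=D^{d_*+2}\,\Lambda^{2d_*+4}\,\cL^{d_*/2+3}\log^2(4/\delta)\,\frac{\Gamma_n}n .
\]
Using $\binom{D+2k}{D}\le(D+1)^{2k}$ and $k=\lceil\frac12\sqrt{d_*\log n/\log(D+1)}\rceil$, we get
\begin{equation}\label{eq:Gamma}
\Gamma_n\le(D+1)^2e^{2\sqrt{d_*\log n\,\log(D+1)}}\le(D+1)^{2+d_*/\eta}\,n^\eta\qquad\text{for all }\eta>0 .
\end{equation}
The choice $k=\lceil\log n\rceil$ also gives $\Gamma_n\lesssim(2\log n+3)^D$.

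From now on, $\eps=n^{-1/2}$, $k$ attains the minimum in $\Gamma_n$, $K$ is given by Theorem \ref{th:app}, and $Q=\lceil2L_0+\log n\rceil$. The estimator $\widehat v=(b_{\widehat\theta},\widehat\Psi)$ minimizes $n^{-1}\sum_i\ell_{SD}(v,Y_i)$ over $\cV(K,\eps,Q)$. To avoid questions of existence, we allow an additive error $e^{-2L_0}/n$ in the minimization.

\begin{Th}\label{th:est}
For every $t_0\in[0,1/2]$, with probability at least $1-\delta$,
\[
\E_{X_1}[\ell_{SD}(\widehat v,X_1)-\ell_{SD}(v^*,X_1)]\lesssim\rn .
\]
In particular, the excess risk is at most $C_\eta D^{C/\eta}\smin^{-C}n^{-1+\eta}\log^2(4/\delta)$ for all $\eta\in(0,1)$.
\end{Th}

The proof is in Appendix \ref{app:est}. Already at $\eta=1/2$, the exponent of $n$ is better than in \eqref{eq:old} for all $\beta$ and $d$, and the exponential factor has disappeared. The bound does not involve $t_0$, and there is no minimal sample size beyond $n\ge4$.

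\subsection{Distribution estimation}

\begin{Th}[distribution estimation]\label{th:dist}
Let $t_0=0$ and $\widehat\sfp=\Law(\widehat\Psi_{0,1}(X_0))$. On the event of Theorem \ref{th:est},
\[
W_2^2(\widehat\sfp,\sfp^*)\lesssim D^{1+1/\kappa}\Lambda^{2+2/\kappa}(\log n)^3\,\rn .
\]
In particular, $W_2(\widehat\sfp,\sfp^*)\le C_\eta D^{C/\eta}\smin^{-C}n^{-1/2+\eta}\log(4/\delta)$ for all $\eta\in(0,1)$.
\end{Th}

The proof is in Appendix \ref{app:dist}. It never compares learned trajectories with true ones. The excess risk controls the Hellinger distance between $\sfp^*$ and $\sfp_1^{\widehat\theta}$. Since the latent cube is connected, $\sfp^*$ has a polynomial Poincar\'e constant, which converts this into a Wasserstein bound. Gr\"onwall's lemma is applied only to the integration error, where depth polynomial in $\Lambda$ absorbs the exponential factor.

\begin{Rem}
Theorem \ref{th:dist} has two further consequences.
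\begin{enumerate}
\item \textbf{Diffusion interpolant.} For $\alpha_t=\sqrt{1-t^2}$ and $\beta_t=t$, early stopping lowers the rate of \citep{yak} to $n^{-2\beta/(17\beta+6d)}$. Our rate is the same as for the linear interpolant.
\item \textbf{Noiseless data.} If $\sigma_*=0$, use the linear interpolant and add Gaussian noise of level $n^{-1/p}$ to the sample, where $p=2d_*+8+2/\kappa$. This moves the target by at most $\sqrt Dn^{-1/p}$ in $W_2$. The total error is then at most $C_\eta D^{C/\eta}n^{-1/p+\eta}\log(4/\delta)$. We do not claim that this exponent is optimal.
\end{enumerate}
\end{Rem}

\subsection{Recovery of the map and lower bounds}

We now ask whether the generator sends a given input to the right output. Expectations in this section are over $X_0$, with the sample fixed. Put $A=\log(e\Lambda)\log(eD\Lambda)$.

\begin{Th}[recovery of the map]\label{th:map}
Let $t_0=0$ and $\mathsf e=\|\widehat\Psi_{0,1}(X_0)-\Psi^*_{0,1}(X_0)\|$. On the event of Theorem \ref{th:est}, the following hold.
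\begin{itemize}
\item[(i)] For every $\rho\in(0,1)$, with probability at least $1-\rho$ over $X_0$, we have $\mathsf e\le(eD\Lambda)^{C/\rho}\sqrt{\rn}\,\log n$.
\item[(ii)] $\E\mathsf e+\E\mathsf e^2\le\exp\{C(A+\sqrt{A\log n})\}\,n^{-1/2}\log(4/\delta)$.
\item[(iii)] If $\beta_t$ is nondecreasing, then also $\E\mathsf e^2\lesssim\Lambda^2e^{\Lambda^2}\rn$.
\end{itemize}
\end{Th}

The proof is in Appendix \ref{app:map}. The flow $F^{\mu^*}$ expands in all directions, so the norm of its Jacobian is at most the determinant. A change of variables removes the determinant. What remains is a volume, which we bound through the Gaussian width of the surface. The exponential factor in (ii) is at most $n^\eta(eD\Lambda)^{C\log(e\Lambda)/\eta}$ for all $\eta\in(0,1)$.

\begin{Th}[lower bounds]\label{th:low}
Let $t_0=0$. Consider arbitrary estimators $\widehat v$, $\widehat\sfp$, $\widehat\Psi_{0,1}$, which may use $\sigma_*$. For each inequality below, there is a $g^*$ as in Assumption \ref{as:data} under which it holds with probability at least $1/4$.
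\begin{itemize}
\item[(i)] $\E_{X_1}[\ell_{SD}(\widehat v,X_1)-\ell_{SD}(v^*,X_1)]\ge c\sigma_*^2/n$; \ $W_2(\widehat\sfp,\sfp^*)\ge c\sigma_*/\sqrt n$; \ $\E\mathsf e\ge c\sigma_*/\sqrt n$.
\item[(ii)] $\E\mathsf e^2\ge c\sigma_*^3/\sqrt n$, provided that $D\ge2$ and $\sigma_*^2\le c/\log n$.
\end{itemize}
\end{Th}

The proof is in Appendix \ref{app:low}. Take $\sigma_*=\smin$ and $n=\lfloor e^{c\Lambda^2}\rfloor$ in (ii). Any guarantee $\E\mathsf e^2\le f(\Lambda)n^{-1/2-\eta}$ must then have $f(\Lambda)$ exponential in $\Lambda^2$.

The two theorems also locate a transition. Fix $D\ge2$, use the linear interpolant, and let $\sigma_*=\smin$ vary with $n$. The minimax value of $\E\mathsf e^2$ is
\[
n^{-1+o(1)}\ \text{ if }\Lambda^2=o(\log n),\qquad
n^{-1/2+o(1)}\ \text{ if }\Lambda^2\ge C\log n\text{ and }\log\Lambda=o(\sqrt{\log n}).
\]
The minimax value of $W_2^2$ is $n^{-1+o(1)}$ in both regimes. The slower exponent is familiar from discontinuous optimal transport maps \citep{pdn}, and our example is in the spirit of the instability example of \citet{gigli}.

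\section{Conclusion}

Self-distillation can learn a noisy low-dimensional distribution at a nearly parametric rate, with constants polynomial in the ambient dimension and the inverse noise level. Recovering the map in $L^2$ is strictly harder when the noise is small.

Several questions remain. We have not optimized the powers of $D$ and $\Lambda$, and we do not know whether the constant in Theorem \ref{th:map}(ii) can be made polynomial. Our upper bounds use softmax velocity fields and say nothing about the GELU class of \citep{yak}. Like the results there, they concern minimizers of an exactly integrated loss and do not address training algorithms.

\appendix

\section{Proof of Proposition \ref{prop:flow}}\label{app:prop}

Direct computation gives
\begin{equation}\label{eq:coef}
\frac{\dot a_t}{a_t}=\frac{\alpha_t\dot\alpha_t+\beta_t\dot\beta_t\sigma^2}{a_t^2},\qquad
a_t\dot\lambda_t=\frac{\dot\beta_t\alpha_t^2-\beta_t\alpha_t\dot\alpha_t}{a_t^2}.
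\end{equation}
So the identity $b^*=b_{\theta^*}$ is Proposition 3.3 of \citep{yak}. The Jacobian $\nabla_zm_\mu$ is $\lambda$ times the posterior covariance of $\xi$, which proves (i).

Next, $a_t^2\ge(1\wedge\sigma^2/\sigma_*^2)\sigma_*^2/2\ge\Lambda^{-2}/2$ and $a_t\ge\beta_t\sigma$. Together with \eqref{eq:coef} and $\nabla b_\theta=(\dot a_t/a_t)I_D+\dot\lambda_t\nabla_zm_\mu$, this proves (ii).

The process $W_t=a_t(\lambda_t\xi+Z)$ has law $\sfp_t^\theta$ and satisfies $\E[\dot W_t\mid W_t]=b_\theta(W_t,t)$. Differentiating $\E\varphi(W_t)$ for test functions $\varphi$ gives the continuity equation. Since $b_\theta$ is Lipschitz, its flow transports $\sfp_0^\theta$ to $\sfp_t^\theta$. The same argument applies to $\lambda\xi+Z$ and $m_\mu$. The formula for $\Phi_t^\theta$ follows from the chain rule. \qed

\section{Proof of Theorem \ref{th:app}}\label{app:app}

\step{Local moment matching.} Put $R_0=1+\sqrt D+2\sqrt{\log(1/\eps)}$, and apply \eqref{eq:cells} with $r=\eps^{1/k}/(3\Lambda^2R_0)$. Let $K_0=\binom{D+2k}{D}$. By Carath\'eodory's theorem, some probability measure $\mu_j'$ on $K_0$ points of $\operatorname{supp}\mu_j^*$ has the same moments as $\mu_j^*$ up to degree $2k$. Repeated points and zero weights are allowed.

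Let $\tilde\mu_j$ be $(1-\eps)\mu'_j$ plus $\eps$ times the uniform measure on these points. Let $\tilde\mu$ be the average of the $\tilde\mu_j$. Then $\tilde\theta=(\tilde\mu,\sigma_*)$ lies in $\Theta(K,\eps)$, where $K=K_0N(r)$ obeys the stated bound.

\step{Approximation of the velocity field.} Fix $t$ and $\|y\|\le R_0$. The function $f(\xi)=\lambda_t\langle y/a_t,\xi\rangle-\lambda_t^2\|\xi\|^2/2$ is $3\Lambda^2R_0$-Lipschitz on the unit ball. Let $f_j$ be its value at some point of $\operatorname{supp}\mu_j^*$. On that support, $|f-f_j|\le\eps^{1/k}\le1$. By Taylor's formula, $e^{f-f_j}$ is there within $e\eps$ of a polynomial in $\xi$ of degree at most $2k-2$. Hence, for both $\varphi(\xi)=1$ and $\varphi(\xi)=\xi$,
\[
\Big\|\int\varphi e^f\dd(\tilde\mu_j-\mu_j^*)\Big\|\le4e\eps\,e^{f_j}\le4e^2\eps\int e^f\dd\mu_j^* .
\]
Average over $j$ and use the identity
\[
m_{\tilde\mu}-m_{\mu^*}=\int(\xi-m_{\tilde\mu})e^f\dd(\tilde\mu-\mu^*)\Big/\int e^f\dd\mu^* .
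\]
This gives $\|m_{\tilde\mu}-m_{\mu^*}\|\le8e^2\eps$ at $(y/a_t,\lambda_t)$. For $\|y\|>R_0$ the difference is at most $2$, and $\p(\|X_t\|>R_0)\le\eps^2$ by Lemma \ref{lem:gauss}. Since $b_{\tilde\theta}-b^*=a_t\dot\lambda_t(m_{\tilde\mu}-m_{\mu^*})$, claim (i) follows.

\step{Analyticity of trajectories.} The sup-norm of the operator $\mathcal I_j$ is at most the Chebyshev Lebesgue constant, which is at most $1+\frac2\pi\log Q\le Q$. Thus $\|\tilde z'\|\le Q$ for every $x$.

Suppose that $\|x\|\le\sqrt D+2\sqrt Q$. Then $\|z_j\|\le P:=\sqrt D+3Q\Lambda$ for all $j$. Let $\varrho=1/(50P)$, so that $h\le\varrho/4$. Take $s\in\mathbb C$ and $\zeta\in\mathbb C^D$ with $|s|\le\varrho$ and $\|\zeta\|\le4\varrho$. Moving from $(z_j,jh)$ to $(z_j+\zeta,jh+s)$ changes the exponent in \eqref{eq:m} by at most $\varrho(P+9\Lambda+1)\le1/4$ in modulus. Since $e^{1/4}-1<0.3$, the function $m_\mu$ is holomorphic on this set, with norm at most $1.3/0.7<2$.

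Let $u$ be the exact solution of $u'=m_\mu(u,\lambda)$ with $u(jh)=z_j$. By Cauchy's existence theorem, $u$ is holomorphic on $|\lambda-jh|<\varrho$, and $\|u'\|\le2$ there. Cauchy's estimate on discs of radius $\varrho/2$ and the Lagrange remainder formula give
\[
\sup_{I_j}\|u'-\mathcal I_ju'\|\le2(2h/\varrho)^Q\le2^{1-Q}.
\]

\step{The consistency penalty.} Let $e_i=\sup_{I_j}\|(u^i)'-u'\|$. Then $e_0\le1$ and $\sup_{I_j}\|u^i-u\|\le he_i$. Since $m_\mu$ is $\Lambda$-Lipschitz in $z$,
\[
e_{i+1}\le Q\Lambda he_i+2^{1-Q}\le e_i/2+2^{1-Q}.
\]
So $e_Q\le5\cdot2^{-Q}$, and $\|\tilde z'-m_\mu(\tilde z,\cdot)\|\le10\cdot2^{-Q}$ on every $I_j$. The remaining inputs $x$ have Gaussian measure at most $e^{-2Q}$, and for them this residual is at most $Q+1$. For almost every $t$,
\[
\partial_t\Psi^\theta_{0,t}(x)-b_\theta(\Psi^\theta_{0,t}(x),t)=a_t\dot\lambda_t\big[\tilde z'(\lambda_t)-m_\mu(\tilde z(\lambda_t),\lambda_t)\big],
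\]
where the right-hand side is read as zero when $\dot\lambda_t=0$. Therefore $R(v_\theta)\lesssim\Lambda^4(4^{-Q}+Q^2e^{-2Q})\lesssim\Lambda^44^{-Q}$. \qed

\section{Proof of Theorem \ref{th:est}}\label{app:est}

We use Bernstein's inequality and a net, as in \citep{yp,yak}. The penalty $R$ does not depend on the data, so only the velocity fields need to be covered. Write $f_\theta(y)=\ell_{FM}(b_\theta,y)-\ell_{FM}(b^*,y)$, so that $\E f_\theta(X_1)=\cE(b_\theta)$. Put
\[
R_1=1+\sqrt D+2\sqrt{\log(2n/\delta)},\qquad\mathcal B=\{y:\|y\|\le R_1\},\qquad C_b=\Lambda^4R_1^2\log n .
\]
By Lemma \ref{lem:gauss}, $\p(X_1\notin\mathcal B)\le(\delta/2n)^2$.

\step{The Bernstein condition.} Let $\|\cdot\|_{y,t}$ be the $L^2$ norm under the law of $X_t$ given $X_1=y$. We have $\|b_\theta\|_{y,t}\lesssim\Lambda^2(\|y\|+\sqrt D)$. The integrand of $f_\theta-f_{\theta'}$ is $\langle b_\theta-b_{\theta'},b_\theta+b_{\theta'}-2\dot X_t\rangle$. Hence
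\begin{equation}\label{eq:diff}
|f_\theta(y)-f_{\theta'}(y)|\lesssim\int_0^T\|b_\theta-b_{\theta'}\|_{y,t}\Big(\Lambda^2(\|y\|+\sqrt D)+\sqrt D|\dot\alpha_t|\Big)\dd t .
\end{equation}
Take $\theta'=\theta^*$ and use $\int_0^1|\dot\alpha_t|\dd t=1$. This gives $|f_\theta(y)|\lesssim\Lambda^4(\|y\|^2+D)$. So $|f_\theta|\lesssim C_b$ on $\mathcal B$, and $\E|f_\theta\mathbf 1_{\mathcal B^c}|\lesssim C_b/n$ by the Cauchy--Schwarz inequality.

Since $|\dot\alpha_t|\lesssim1/\alpha_t$ and $\alpha_t$ is monotone,
\[
\int_{\{\alpha_t>1/n\}}\dot\alpha_t^2\dd t\lesssim\log n,\qquad\int_{\{\alpha_t\le1/n\}}|\dot\alpha_t|\dd t\le1/n .
\]
We split the term $|\dot\alpha_t|$ in \eqref{eq:diff} between these two sets. For $y\in\mathcal B$, this gives
\[
f_\theta(y)^2\lesssim C_b\int_0^T\|b_\theta-b^*\|^2_{y,t}\dd t+\frac{C_b^2}{n^2},
\qquad\text{so}\qquad
\E[f_\theta^2\mathbf 1_{\mathcal B}]\lesssim C_b\,\cE(b_\theta)+\frac{C_b^2}{n^2}.
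\]

\step{Covering number evaluation.} Suppose that $\theta$ and $\theta'$ differ by at most $\nu$ in each of $\xi_i$, $\log w_i$, and $\sigma$. The logits of the softmax in $b_\theta(y,t)$ are
\[
\log w_i+a_t^{-2}\big(\beta_t\langle y,\xi_i\rangle-\beta_t^2\|\xi_i\|^2/2\big).
\]
They change by at most $C\Lambda^4(1+\|y\|)\nu$. The softmax vector changes by at most twice this amount in $\ell^1$, and the coefficients \eqref{eq:coef} change by at most $C\Lambda^4\nu$. Thus $\|(b_\theta-b_{\theta'})(y,t)\|\lesssim\Lambda^6(1+\|y\|)\nu$. By \eqref{eq:diff}, $|f_\theta(y)-f_{\theta'}(y)|\lesssim\Lambda^8(\|y\|^2+D)\nu$.

For $\nu=\Lambda^{-4}/n$, this difference is $O(C_b/n)$ both on $\mathcal B$ and in expectation. We have $\log w_i\in[\log(\eps/K),0]$ and $K\le(nD\Lambda)^C$. So $\Theta(K,\eps)$ has a $\nu$-net of log-cardinality $O(KD\cL)$.

\step{Deriving the final bound.} Apply Bernstein's inequality to $f_\theta\mathbf 1_{\mathcal B}$ for each $\theta$ in the net, and take a union bound. Intersect with the event that all $Y_i$ lie in $\mathcal B$. By Young's inequality, with probability at least $1-\delta$, all $\theta\in\Theta(K,\eps)$ satisfy
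\[
\Big|\frac1n\sum_{i=1}^nf_\theta(Y_i)-\cE(b_\theta)\Big|\le\frac12\cE(b_\theta)+\gamma,\qquad
\gamma=\frac{C\,C_b\,(KD\cL+\log(4/\delta))}n .
\]
Comparing the empirical risks of $\widehat v$ and $v_{\tilde\theta}$, and using Theorem \ref{th:app}, we get
\[
\tfrac12\cE(b_{\widehat\theta})+R(\widehat v)\le\tfrac32\cE(b_{\tilde\theta})+R(v_{\tilde\theta})+2\gamma+1/n\lesssim\Lambda^4/n+\gamma .
\]
Finally, $C_b\lesssim\Lambda^4D\cL^2\log(4/\delta)$ and $K\lesssim(D\Lambda^2\sqrt\cL)^{d_*}\Gamma_n$. Hence $\gamma\lesssim\rn$, and \eqref{eq:excess} completes the proof. \qed

\section{Proof of Theorem \ref{th:dist}}\label{app:dist}

\step{Reduction to the exact flow of the learned field.} The candidates $\widehat v$ and $v_{\widehat\theta}$ have the same flow matching loss. By the definition of $\widehat v$, Theorem \ref{th:app}(ii), and the choice of $Q$,
\[
R(\widehat v)\le R(v_{\widehat\theta})+e^{-2L_0}/n\lesssim\Lambda^4e^{-2L_0}/n .
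\]
Gr\"onwall's lemma then gives
\begin{equation}\label{eq:student}
\E\|\widehat\Psi_{0,1}(X_0)-\Phi_1^{\widehat\theta}(X_0)\|^2\le e^{2L_0}R(\widehat v)\lesssim\Lambda^4/n .
\end{equation}
So $W_2^2(\widehat\sfp,\sfp_1^{\widehat\theta})\lesssim\Lambda^4/n$.

\step{Comparison of two mixtures.} We use three lemmas, proved in the subsections below.

\begin{Lem}\label{lem:hell}
For $t_0=0$ and every $\theta$, we have $\sfH^2(\sfp_1^\theta,\sfp^*)\lesssim D\Lambda^4(\log n)^2\,\cE(b_\theta)+n^{-2}$.
\end{Lem}

\begin{Lem}\label{lem:poinc}
For smooth $\varphi$, we have $\Var\varphi(X_1)\le C_P\,\E\|\nabla\varphi(X_1)\|^2$, where $C_P\lesssim D^{1/\kappa}\Lambda^{2/\kappa-2}$.
\end{Lem}

\begin{Lem}\label{lem:w2}
For every $\theta$, we have $W_2^2(\sfp_1^\theta,\sfp^*)\lesssim(C_P+D\log n)\big(\sfH^2(\sfp_1^\theta,\sfp^*)+n^{-2}\big)$.
\end{Lem}

Apply them with $\theta=\widehat\theta$. Since $\cE(b_{\widehat\theta})\lesssim\rn$, the theorem follows from the triangle inequality. \qed

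\subsection{Proof of Lemma \ref{lem:hell}}

Write $p=\sfp_t^*$, $\bar p=\sfp_t^\theta$, $u=\sqrt{\bar p}-\sqrt p$, and $G_t=\|u\|_{L^2}^2+n^{-2}$. We first bound a difference of scores by the Hellinger distance. Bounds of this type for Gaussian mixtures go back to \citet{jz}.

\step{A weighted bound.} Both densities give mass at most $n^{-4}$ to the complement of the ball of radius $1+\sqrt2(\sqrt D+\sqrt{8\log n})$. Their fourth moments are $O(D^2)$. Outside the ball we use $u^2\le p+\bar p$ and the Cauchy--Schwarz inequality. This yields
\begin{equation}\label{eq:weighted}
\int(1+\|y\|^2)u^2\dd y\lesssim D(\log n)\,G_t .
\end{equation}

\step{A gradient bound.} For a coordinate vector $e_j$ and real $s$,
\[
\bar p(y+\mathrm ise_j)=e^{s^2/(2a_t^2)-\mathrm isy_j/a_t^2}\int e^{\mathrm is\beta_t\langle\xi,e_j\rangle/a_t^2}\phi_{a_t}(y-\beta_t\xi)\,\mu(\mathrm d\xi).
\]
The integral has positive real part when $|s|<\pi a_t^2/2$. So $\sqrt{\bar p}$ extends holomorphically in $y_j$ to this strip. For $|s|\le s_0:=\Lambda^{-2}/2\le a_t^2$, its squared modulus is at most $e^{1/4}\bar p(y)$. The same statements hold for $p$.

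Let $\mathcal F$ be the unitary Fourier transform. Shifting the contour by $\pm\mathrm is_0$ and using Plancherel's theorem gives $\int e^{2s_0|\omega_j|}|\mathcal Fu(\omega)|^2\dd\omega\le C$. Now split $\int\omega_j^2|\mathcal Fu|^2$ at $|\omega_j|=s_0^{-1}\log n$. Beyond this point $\omega_j^2e^{-2s_0|\omega_j|}$ is decreasing, so the integral is at most $Cs_0^{-2}(\log n)^2G_t$. Summing over $j$,
\begin{equation}\label{eq:grad}
\|\nabla u\|_{L^2}^2\lesssim D\Lambda^4(\log n)^2\,G_t .
\end{equation}

\step{A differential inequality.} We use the two continuity equations and integrate by parts, which the Gaussian tails justify. This gives
\[
\dot G_t=\frac12\int\sqrt{p\bar p}\,\Big\langle b_\theta-b^*,\nabla\log\frac{\bar p}p\Big\rangle
=\frac12\int\sqrt p\,\big\langle b_\theta-b^*,\,2\nabla u-u\nabla\log p\big\rangle .
\]
We have $\|\nabla\log p(y)\|\le2\Lambda^2(1+\|y\|)$. So \eqref{eq:weighted} and \eqref{eq:grad} imply
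\[
\frac{\mathrm d}{\mathrm dt}\sqrt{G_t}\lesssim\sqrt D\,\Lambda^2(\log n)\,\|(b_\theta-b^*)(\cdot,t)\|_{L^2(\sfp_t^*)} .
\]
Integrating from $G_0=n^{-2}$ proves the lemma. \qed

\subsection{Proof of Lemma \ref{lem:poinc}}

Let $f(u)=\E\varphi(g^*(u)+\sigma_*Z)$ and $G(u)=\E\|\nabla\varphi(g^*(u)+\sigma_*Z)\|^2$. As in \citep{bardet}, we condition on the mixture component and use the Gaussian Poincar\'e inequality:
\[
\Var\varphi(X_1)\le\sigma_*^2\,\E G(U)+\Var f(U).
\]
Suppose that $\|x-x'\|\le\sigma_*$, and let $x_s=(1-s)x+sx'$ for $s\in[0,1]$. Then
\[
\phi_{\sigma_*}(y-x_s)\le e^{1/8}\phi_{\sigma_*}(y-x)^{1-s}\phi_{\sigma_*}(y-x')^s
\le e^{1/8}\big[(1-s)\phi_{\sigma_*}(y-x)+s\phi_{\sigma_*}(y-x')\big].
\]
Let $M=M(\sigma_*)$. If $\|u-u'\|_\infty\le1/M$, this applies to $x=g^*(u)$ and $x'=g^*(u')$, and gives
\[
|f(u)-f(u')|^2\le\sigma_*^2\int_0^1\E\|\nabla\varphi(x_s+\sigma_*Z)\|^2\dd s\le\sigma_*^2\big(G(u)+G(u')\big).
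\]
Let $U'$ be an independent copy of $U$, and put $U_j=U+(j/M)(U'-U)$. Each $U_j$ has density at most $2^d$ on the cube. Therefore
\[
\Var f(U)=\tfrac12\E|f(U)-f(U')|^2\le\frac M2\sum_{j=0}^{M-1}\E|f(U_{j+1})-f(U_j)|^2\le2^dM^2\sigma_*^2\,\E G(U).
\]
We may thus take $C_P=\sigma_*^2(1+2^dM^2)\lesssim D^{1/\kappa}\sigma_*^{2-2/\kappa}$. \qed

\subsection{Proof of Lemma \ref{lem:w2}}

Keep the notation $p,\bar p,u$ at $t=1$. We truncate the density ratio, in the spirit of \citep{cg}. For $x\ge0$ we have $(x-2)_+\le2(\sqrt x-1)^2$. So $(\bar p-2p)_+\le2u^2$, and $w:=\int(\bar p-2p)_+\le2\|u\|_{L^2}^2$.

Define the probability density $\tilde p=\bar p\wedge2p+wp$. We couple $\bar p$ and $\tilde p$ by leaving their common part $\bar p\wedge2p$ in place. By \eqref{eq:weighted},
\[
W_2^2(\bar p,\tilde p)\le2\int\|y\|^2\big((\bar p-2p)_++wp\big)\dd y\lesssim D(\log n)\,G_1 .
\]
Next, $|x\wedge2-1|\le(1+\sqrt2)|\sqrt x-1|$. Hence $\Var_p(\tilde p/p)=\Var_p((\bar p/p)\wedge2)\le6\|u\|_{L^2}^2$. Lemmas \ref{lem:poinc} and \ref{lem:liu} give $W_2^2(\tilde p,p)\le12C_P\|u\|_{L^2}^2$. The triangle inequality finishes the proof. \qed

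\section{Proof of Theorem \ref{th:map}}\label{app:map}

Write $\widehat\theta=(\mu,\sigma)$, $\Lambda_*=1/\sigma_*$, $m=m_{\mu^*}$, and $F_\lambda=F^{\mu^*}_{\lambda,\Lambda_*}$. Lemma \ref{lem:hell} gives
\begin{equation}\label{eq:H}
\sfH:=\sfH(\sfp_1^{\widehat\theta},\sfp^*)\lesssim\sqrt D\,\Lambda^2\sqrt{\rn}\,\log n .
\end{equation}
By \eqref{eq:student} and Markov's inequality, it suffices to prove (i) and (ii) for
\[
\bar{\mathsf e}=\|\Phi_1^{\widehat\theta}(X_0)-\Psi^*_{0,1}(X_0)\|.
\]
Since $\nabla_zm\succeq0$, each $F_\lambda$ is a diffeomorphism of $\R^D$ with a 1-Lipschitz inverse. All singular values of $\nabla F_\lambda$ are therefore at least one, and
\begin{equation}\label{eq:det}
\|\nabla F_\lambda\|\le\det\nabla F_\lambda .
\end{equation}

\step{The difference of the velocity fields.} For $0\le\lambda\le\Lambda_*$, set
\[
s_\lambda=(1-\lambda^2\sigma_*^2)^{1/2},\qquad\bar a_\lambda=(s_\lambda^2+\lambda^2\sigma^2)^{1/2},\qquad
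\bar z_\lambda=\bar a_\lambda F^\mu_{0,\lambda/\bar a_\lambda}(X_0).
\]
Let $q_\lambda$ and $\bar q_\lambda$ be the densities of $\lambda X+s_\lambda Z$ for $X\sim\sfp^*$ and $X\sim\sfp_1^{\widehat\theta}$, respectively. By Proposition \ref{prop:flow}, $\bar z_\lambda\sim\bar q_\lambda$. Also $\bar z_0=X_0$ and $\bar z_{\Lambda_*}=\Lambda_*\Phi_1^{\widehat\theta}(X_0)$. Differentiation gives $\bar z'_\lambda=\bar m(\bar z_\lambda,\lambda)$, where
\[
\bar m(z,\lambda)=\frac{(\sigma^2-\sigma_*^2)\lambda z+m_\mu(z/\bar a_\lambda,\lambda/\bar a_\lambda)}{\bar a_\lambda^2}=\frac{z+\nabla\log\bar q_\lambda(z)}\lambda .
\]
Likewise, $m=(z+\nabla\log q_\lambda)/\lambda$. Put $\nu=\sfp_1^{\widehat\theta}-\sfp^*$, so that $(\bar q_\lambda-q_\lambda)(z)=\int\phi_{s_\lambda}(z-\lambda x)\nu(x)\dd x$. For $0<\lambda<\Lambda_*$, we obtain
\begin{align*}
\bar q_\lambda(\bar m-m)&=\lambda^{-1}(z+\nabla)(\bar q_\lambda-q_\lambda)-m\,(\bar q_\lambda-q_\lambda)\\
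&=\int\Big[x-m-\frac{\lambda\sigma_*^2}{s_\lambda^2}(z-\lambda x)\Big]\phi_{s_\lambda}(z-\lambda x)\,\nu(x)\dd x .
\end{align*}
Here $\lambda\sigma_*^2\le1$ and $\|m\|\le1$. With $s'=s\sqrt{1+1/D}$,
\[
\phi_s(w)/\phi_{s'}(w)\le e^{1/2}\exp\{-\|w\|^2/(2s^2(D+1))\},
\]
so $(1+\|w\|/s)\phi_s(w)\lesssim\sqrt D\,\phi_{s'}(w)$. The Cauchy--Schwarz inequality gives $\int(1+\|x\|)|\nu|\lesssim\sqrt D\,\sfH$. Hence there are probability measures $\nu_\lambda$ such that
\begin{equation}\label{eq:E}
E_\lambda:=\bar q_\lambda\|\bar m-m\|\le CD\,\sfH\,s_\lambda^{-1}\,(\phi_{s'_\lambda}*\nu_\lambda).
\end{equation}
We note that $\int_0^{\Lambda_*}s_\lambda^{-1}\dd\lambda=\pi\Lambda_*/2$.

\step{A stopped interpolation.} We use the Alekseev--Gr\"obner interpolation, as in \citep{benton}, but stop it when it leaves a small ball. Let $W_\lambda=F_\lambda(\bar z_\lambda)$ and $\zeta=\|W_{\Lambda_*}-W_0\|$. Then $W_0=\Lambda_*\Psi^*_{0,1}(X_0)$ has the law of $\Lambda_*\xi+Z$ with $\xi\sim\mu^*$. Moreover, $\bar{\mathsf e}=\sigma_*\zeta$ and
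\[
W'_\lambda=\nabla F_\lambda(\bar z_\lambda)\,(\bar m-m)(\bar z_\lambda,\lambda).
\]
Let $S$ be a closed set, let $r\in(0,1]$, and let $S^r$ be the closed $r$-neighbourhood of $S$. If $W_0\in S$, the path stays in $S^r$ until its length reaches $r$. By \eqref{eq:det} and a change of variables,
\begin{align}
\E[\mathbf 1_S(W_0)(r\wedge\zeta)]&\le\int_0^{\Lambda_*}\!\!\int\mathbf 1_{S^r}(F_\lambda(z))\det\nabla F_\lambda(z)\,E_\lambda(z)\dd z\dd\lambda\label{eq:stop1}\\
&=\int_0^{\Lambda_*}\!\!\int_{S^r}E_\lambda(F_\lambda^{-1}(y))\dd y\dd\lambda .\label{eq:stop2}
\end{align}
For every $\theta$, the point $\Phi_1^\theta(x)$ is within distance one of $\sigma x$. So $\bar{\mathsf e}\le2+\|X_0\|$. Since also $\bar{\mathsf e}\le\zeta$,
\begin{equation}\label{eq:trunc}
\bar{\mathsf e}\le r^{-1}(2+\|X_0\|)(r\wedge\zeta).
\end{equation}
Below we use \eqref{eq:cells} at scale $\sigma_*$. Put $N=N(\sigma_*)$, and let $\xi_j$ be the mean of $\mu_j^*$. With $\omega_0^2=\log(eD\Lambda)$, we have $\log N\lesssim\omega_0^2$.

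\step{Proving claim (i).} Define
\[
\mathcal J(y)=\int_0^{\Lambda_*}\operatorname{div}m(F_\lambda^{-1}(y),\lambda)\dd\lambda .
\]
The integrand is nonnegative. By Liouville's formula, $\det\nabla F_\lambda(F_\lambda^{-1}(y))\le e^{\mathcal J(y)}$, with equality at $\lambda=0$. The gradient of $\operatorname{div}m$ is $\lambda^2$ times the posterior mean of $\|\xi-m\|^2(\xi-m)$, so its norm is at most $2\lambda^2$. Thus $\mathcal J$ is $\Lambda^3$-Lipschitz.

The change of variables formula gives $e^{\mathcal J(W_0)}=\phi_1(X_0)/q_{\Lambda_*}(W_0)$. For $\xi\in\operatorname{supp}\mu_j^*$, keep only the component $\mu_j^*$ in $q_{\Lambda_*}$ and apply Jensen's inequality:
\[
\log\frac{q_{\Lambda_*}(\Lambda_*\xi+Z)}{\phi_1(Z)}\ge-\log N+\Lambda_*\langle Z,\xi_j-\xi\rangle-\frac12 .
\]
Taking expectations, we find $\E\mathcal J(W_0)\le\log(eN)$.

Choose $S=\{\mathcal J\le3\rho^{-1}\log(eN)\}$ and $r=\Lambda^{-3}$. Then $\p(W_0\notin S)\le\rho/3$. The determinant in \eqref{eq:stop1} is at most $e(eN)^{3/\rho}$ wherever the indicator is nonzero. By \eqref{eq:E},
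\[
\E[\mathbf 1_S(W_0)(r\wedge\zeta)]\lesssim(eN)^{3/\rho}D\Lambda\,\sfH .
\]
Apply Markov's inequality at level $\rho/3$ to this variable and to $2+\|X_0\|$. Claim (i) now follows from \eqref{eq:trunc} and \eqref{eq:H}.

\step{Localization of backward trajectories.} Consider the set of directions
\[
\cU=\{0\}\cup\Big\{\frac{\xi-\xi_j}{\sigma_*\vee\|\xi-\xi_j\|}:\ \xi\in\operatorname{supp}\mu^*,\ j\le N\Big\},
\qquad\omega=\E\sup_{u\in\cU}\langle Z,u\rangle .
\]
The map $x\mapsto x/(\sigma_*\vee\|x\|)$ is $\Lambda_*$-Lipschitz. So $\cU$ has a $D^{-1/2}$-net with at most $1+N\cdot N(\sigma_*/\sqrt D)$ points. It follows that $\omega\lesssim\omega_0$.

The set $B=\{w:\sup_{u\in\cU}\langle w,u\rangle\le2\omega\}$ has Gaussian measure at least $1/2$. Put $r_n=2+\sqrt{2\log n}$, and now let
\[
S=\bigcup_{j\le N}\big(\Lambda_*\xi_j+B^{r_n-1}\big),\qquad\text{so that}\qquad S^1\subseteq\bigcup_{j\le N}\big(\Lambda_*\xi_j+B^{r_n}\big).
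\]
Since $\Lambda_*\|\xi-\xi_j\|\le1$ on $\operatorname{supp}\mu_j^*$, Lemma \ref{lem:gauss} gives $\p(W_0\notin S)\le1/n$. The next lemma is proved in Appendix \ref{app:loc}.

\begin{Lem}\label{lem:loc}
Let $\bar\tau=C\big(\omega_0\log(e\Lambda)+\sqrt{\log(e\Lambda)\log n}\big)$ with $C$ large enough. For all $j\le N$, $w\in B^{r_n}$, and $0<\lambda<\Lambda_*$,
\[
F_\lambda^{-1}(\Lambda_*\xi_j+w)\in\lambda\xi_j+w-s_\lambda\bar\tau\conv\cU .
\]
\end{Lem}

\step{Proving claim (ii).} Combine Lemma \ref{lem:loc} with \eqref{eq:E}. Move the supremum inside the convolution with $\nu_\lambda$, and use translation invariance of the Lebesgue measure. Lemma \ref{lem:wills} then gives
\[
\int_{S^1}E_\lambda(F_\lambda^{-1}(y))\dd y\lesssim\frac{ND\,\sfH}{s_\lambda}\int\sup_{\Delta\in s_\lambda\bar\tau\conv\cU}\phi_{s'_\lambda}(w-\Delta)\dd w
\le\frac{ND\,\sfH}{s_\lambda}\,e^{\bar\tau\omega}.
\]
By \eqref{eq:stop2} with $r=1$,
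\[
\E(1\wedge\zeta)\le1/n+CND\Lambda\,\sfH\,e^{\bar\tau\omega},\qquad\bar\tau\omega\lesssim A+\sqrt{A\log n}.
\]
Next use \eqref{eq:trunc} and split at $\|X_0\|=\sqrt D+2\sqrt{\log n}$. This gives
\[
\E\bar{\mathsf e}+\E\bar{\mathsf e}^2\le2\,\E\big[(2+\|X_0\|)^2(1\wedge\zeta)\big]\lesssim D(\log n)\big(\E(1\wedge\zeta)+1/n\big).
\]
Finally, insert \eqref{eq:H}. By \eqref{eq:Gamma}, each of $N$, $D$, $\Lambda$, $\cL$, and $\Gamma_n$ is at most $\exp\{C(A+\sqrt{A\log n})\}$. Claim (ii) follows.

\step{Proving claim (iii).} If $\beta_t$ is nondecreasing, so is $\lambda_t$. Then $\nabla b_{\widehat\theta}\preceq(\dot a_t/a_t+\lambda_t\dot\lambda_t)I_D$. The integral of this coefficient over any interval $[t,1]$ is at most $\log(\sqrt2\Lambda)+\Lambda^2/2$. We have
\[
\partial_t(\widehat\Psi-\Psi^*)=\big[b_{\widehat\theta}(\widehat\Psi)-b_{\widehat\theta}(\Psi^*)\big]+\big[\partial_t\widehat\Psi-b_{\widehat\theta}(\widehat\Psi)\big]+(b_{\widehat\theta}-b^*)(\Psi^*).
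\]
Gr\"onwall's lemma gives $\E\mathsf e^2\le4\Lambda^2e^{\Lambda^2}\big(R(\widehat v)+\cE(b_{\widehat\theta})\big)$, and Theorem \ref{th:est} applies. \qed

\subsection{Proof of Lemma \ref{lem:loc}}\label{app:loc}

Let $z_\lambda=F_\lambda^{-1}(\Lambda_*\xi_j+w)$. The differential equation gives
\[
z_\lambda=\lambda\xi_j+w-\Delta_\lambda,\qquad\Delta_\lambda=\int_\lambda^{\Lambda_*}\big(m(z_l,l)-\xi_j\big)\dd l .
\]
The vector $m(z_l,l)$ is the mean of the probability measure $\pi_l\propto e^{f_l}\mu^*$, where
\[
f_l(\xi)=l\langle w-\Delta_l,\xi-\xi_j\rangle-l^2\|\xi-\xi_j\|^2/2 .
\]
Put $V_l^2=\int\|\xi-\xi_j\|^2\dd\pi_l$ and $\tau_\lambda=\int_\lambda^{\Lambda_*}(\sigma_*+V_l)\dd l$. By the definition of $\cU$, we have $\Delta_\lambda\in\tau_\lambda\conv\cU$. It remains to show that $\tau_\lambda\le s_\lambda\bar\tau$.

Nonnegativity of $\mathrm{KL}(\pi_l\|\mu^*)$, followed by Jensen's inequality for $\mu_j^*$, gives
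\[
\int f_l\dd\pi_l\ge\log\int e^{f_l}\dd\mu^*\ge-\log N+\int f_l\dd\mu_j^*\ge-\log(eN).
\]
The last step uses that $\xi_j$ is the mean of $\mu_j^*$ and that $l\sigma_*\le1$. Divide by $l$ and integrate over $[\lambda,\Lambda_*]$. With $\ell=\log(\Lambda_*/\lambda)$, this yields
\[
\frac12\int_\lambda^{\Lambda_*}lV_l^2\dd l\le\langle w,\Delta_\lambda\rangle-\frac12\|\Delta_\lambda\|^2+\ell\log(eN).
\]
Write $w=w'+w''$ with $w'\in B$ and $\|w''\|\le r_n$. Then $\langle w',\Delta_\lambda\rangle\le2\omega\tau_\lambda$ and $\langle w'',\Delta_\lambda\rangle-\|\Delta_\lambda\|^2/2\le r_n^2/2$. By the Cauchy--Schwarz inequality,
\[
\tau_\lambda^2\le\ell\int_\lambda^{\Lambda_*}l(\sigma_*+V_l)^2\dd l\le\ell\big(1+8\omega\tau_\lambda+2r_n^2+4\ell\log(eN)\big).
\]
Solving this quadratic inequality gives $\tau_\lambda\lesssim\omega_0\ell+\sqrt{\ell\log n}$.

If $\ell\le1$, then $s_\lambda^2=1-e^{-2\ell}\ge\ell/2$, and the claim follows. If $\ell>1$, then $s_\lambda^2\ge1/2$. In that case $\tau_\lambda\le\tau_1+3$, because $V_l\le2$. We bound $\tau_1$ by the same estimate with $\ell=\log\Lambda_*$. \qed

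\section{Proof of Theorem \ref{th:low}}\label{app:low}

Both parts use Lemma \ref{lem:lecam}.

\step{Proving claim (i).} Take $g^0\equiv0$ and $g^1\equiv\tau e_1$, where $\tau=(1\wedge H)\sigma_*/\sqrt n$. The Kullback--Leibler divergence between the two sample laws is $n\tau^2/(2\sigma_*^2)\le1/2$. The two targets are at $W_2$ distance $\tau$. The flow maps $x\mapsto\sigma_*x+g^i$ differ by $\tau e_1$ everywhere. This proves the last two inequalities.

The velocity fields differ by $a_t\dot\lambda_t\tau e_1$. The two laws of $X_t$ are within total variation distance $1/2$. By \eqref{eq:excess}, the two excess risks of any candidate sum to at least
\[
\frac{\tau^2}4\int_0^1a_t^2\dot\lambda_t^2\dd t\ge\frac{\tau^2\sigma_*^2}8(\lambda_1-\lambda_0)^2=\frac{\tau^2}8 .
\]
This proves the first inequality.

\step{A circle with a gap.} Our surfaces lie in the plane of the first two coordinates. The flow $F^\mu$ leaves the other coordinates unchanged, so we work in $\R^2$. Let
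\[
g^0(u)=r_0\big(-\cos(3\cos\pi u_1),\ \sin(3\cos\pi u_1)\big).
\]
Here $r_0=r_0(\beta,H)\in(0,1]$ is small enough that every rotation of $g^0$ satisfies Assumption \ref{as:data}. The law $\mu$ of $g^0(U)$ has three properties.
\begin{itemize}
\item It is symmetric about the horizontal axis.
\item Its first coordinate has mean $-r_0J_0(3)>0$, where $J_0$ is the Bessel function ($J_0(3)\approx-0.26$).
\item Its support is at distance at least $r_0\sin3$ from the ray $\mathcal R=\{y_1\ge0,\ y_2=0\}$.
\end{itemize}
Let $F=F^\mu_{0,1/\sigma_*}$. By symmetry and uniqueness of trajectories, $F$ preserves the horizontal axis and each of the two open half-planes. Since $\|\xi\|$ is constant on the support, $m_\mu(0,\lambda)$ equals the mean of $\mu$. It therefore points into $\mathcal R$, and $F(\mathcal R)\subseteq\mathcal R$.

Suppose that $x_1\ge1$ and that $y=F(x)$ has $|y_2|\le1$. The point $x'=F^{-1}(y_1,0)$ lies on the axis. Since $F^{-1}$ is 1-Lipschitz, $\|x'-x\|\le1$. Hence $x'\in\mathcal R$, so $y_1\ge0$ and $y$ is within distance one of $\mathcal R$. As $F(X_0)$ has the law of $\xi/\sigma_*+Z$,
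\begin{equation}\label{eq:gap}
\p\big((X_0)_1\ge1,\ |F(X_0)_2|\le1\big)\le\exp\big\{-\tfrac12(r_0\sigma_*^{-1}\sin3-1)_+^2\big\}.
\end{equation}

\step{Proving claim (ii).} Let $O$ be the counterclockwise rotation by $\vartheta=\sigma_*/(8\sqrt n)$, and let $g^1=Og^0$. By convexity, the divergence between the sample laws is at most $n\vartheta^2/(2\sigma_*^2)\le1/2$. The two flow maps are $\sigma_*F$ and $\sigma_*OFO^{-1}$.

Consider the wedge of points with $2\le\|x\|\le3$ and polar angle in $(0,\vartheta)$. Its Gaussian measure is $c_1\vartheta$, with an absolute constant $c_1>0$. If $\sigma_*^2\le c/\log n$ with $c$ small, the right-hand side of \eqref{eq:gap} is at most $c_1\vartheta/2$. So $F(x)_2>1$ on a part of the wedge of measure at least $c_1\vartheta/2$.

For every $x$ in the wedge, $O^{-1}x$ lies in the lower half-plane, and so does $F(O^{-1}x)$. Also $\|F(O^{-1}x)\|\le3+1/\sigma_*$. Therefore
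\[
\big(OF(O^{-1}x)\big)_2\le\vartheta(3+1/\sigma_*)\le1/2 .
\]
The squared $L^2$ distance between the two flow maps is thus at least $c_1\vartheta\sigma_*^2/8=c_1\sigma_*^3/(64\sqrt n)$. The two squared errors of any map sum to at least half of this amount. \qed

\section{Tools from probability theory}

\begin{Lem}[Gaussian concentration]\label{lem:gauss}
For $r\ge0$, we have $\p(\|Z\|>\sqrt D+r)\le e^{-r^2/2}$. If $B$ is closed and $\p(Z\in B)\ge1/2$, then $\p(\operatorname{dist}(Z,B)>r)\le e^{-r^2/2}$.
\end{Lem}

\begin{Lem}[\citep{liu}]\label{lem:liu}
Let $p$ be a smooth positive probability density on $\R^D$ with $\Var_p\varphi\le C_P\int\|\nabla\varphi\|^2p$ for all smooth $\varphi$. Then every probability density $q$ satisfies $W_2^2(q,p)\le2C_P\Var_p(q/p)$.
\end{Lem}

\begin{Lem}[\citep{mcm,vitale}]\label{lem:wills}
For every compact convex set $\mathcal K\subset\R^D$ and every $s>0$,
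\[
\int_{\R^D}\sup_{\Delta\in\mathcal K}\phi_s(w-\Delta)\dd w\le\exp\Big\{s^{-1}\,\E\sup_{\Delta\in\mathcal K}\langle Z,\Delta\rangle\Big\}.
\]
\end{Lem}

\begin{Lem}[Le Cam's two-point method]\label{lem:lecam}
Let $\mathrm{KL}(P_0\|P_1)\le1/2$. Suppose that two losses satisfy $\mathrm{loss}_0+\mathrm{loss}_1\ge2u$ at every decision. Then every estimator has $\max_iP_i(\mathrm{loss}_i\ge u)\ge1/4$.
\end{Lem}

\end{document}
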